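# A Sharp Line-Search Threshold for Greenstadt's Variable-Metric Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, Greenstadt's first variational formula minimizes a quadratic in $N$ steps. It is shown here how far the searches can be relaxed. Let $\epsilon$ be the ratio of the final to the initial slope of a search, and let $|\epsilon|$ stay in a closed subinterval of $(1/\sqrt8,1)$. Then, for every uniformly convex function of $N\ge2$ variables with bounded Lipschitz Hessian, the method converges to a nonstationary point from an open set of starting data. Its matrices remain positive definite and bounded, and its corrections tend to zero. The constant cannot be lowered: with independent positive errors, bounded away from zero, whose range reaches below $1/\sqrt8$, such a failure has probability zero. Below the threshold, on two-variable quadratics with a random start, the expected number of steps is logarithmic in the conditioning $\kappa$. With the same searches, the DFP method can need at least order $\sqrt\kappa$ steps.

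**1. Greenstadt's First Formula.** Let $f\in C^2(\mathbb R^N)$, $N\ge 2$, satisfy $\lambda I\preceq\nabla^2f\preceq\Lambda I$ with $\lambda>0$, and let $x_*$ be its minimizer. Starting from $x_0$ and a symmetric positive-definite $H_0$, a variable-metric method forms

$$(1\text{-}1)\quad g_k=\nabla f(x_k),\quad d_k=H_kg_k,\quad \sigma_k=-t_kd_k,\quad x_{k+1}=x_k+\sigma_k,\quad y_k=g_{k+1}-g_k,$$

and then sets $H_{k+1}=H_k+E_k$. Greenstadt [10] derived corrections by minimizing a weighted norm. When the weight is supplied by $H$ itself, the result is his "Var. I":

$$(1\text{-}2)\quad E=\frac1{y^THy}\left\{\sigma y^TH+Hy\sigma^T-\left(1+\frac{y^T\sigma}{y^THy}\right)Hyy^TH\right\}.$$

This correction can destroy positive definiteness. When $g_k^Td_k<0$ one takes $t_k<0$, which is called a *back-up*.

In an appendix to [10], Bard proved quadratic termination for exact searches. Greenstadt also tested a weak search, which merely brackets the minimum, and the outcome was mixed. In one case of his Table 8, Var. I took 16 steps and the Davidon-Fletcher-Powell (DFP) method took 142. In the next case Var. I failed. We ask what can be guaranteed for (1-2) when the search is inexact.

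Formula (1-2) belongs to Broyden's family [2], [9]. With exact searches it therefore generates the DFP iterates, barring degeneracy (Dixon [7]), and these converge (Powell [12]). Local convergence for bounded Broyden parameters was studied by Stachurski [15]. The global theory for inexact searches covers the formulas between BFGS and DFP on quadratics (Fletcher [8]), the same formulas except DFP on convex functions (Byrd, Nocedal and Yuan [4]), and some formulas beyond BFGS [3]. Var. I lies beyond DFP, outside all of these ranges.

The counterexamples of Dai [5] and Diao [6] for this family use nonconvex functions. Liu, Wang, Wen, Yuan and Zhang [11] recently constructed a uniformly convex function on which DFP fails under the strong Wolfe conditions. They also proved that this cannot happen in two variables if the Hessian is Lipschitz. The failure found below needs no specially constructed function.

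We measure the error of a search by

$$(1\text{-}3)\quad \epsilon_k=g_{k+1}^Td_k/g_k^Td_k .$$

For a quadratic, this is the relative error in the step length. Two kinds of search will be used.

A search is *random with range* $(\eta_0,\eta_1)$, where $0\le\eta_0<\eta_1<1$, if the $|\epsilon_k|$ are independent and have a common bounded density which is positive on $(\eta_0,\eta_1)$ and zero elsewhere. (Randomly relaxed steps were used for steepest descent in [14].)

The *bracketing search with base* $\theta$ considers the downhill steps $|t|=2^j\theta$, $j\in\mathbb Z$, and returns one at which $f$ is no larger than at its two neighbors. On a quadratic it returns between $2/3$ and $4/3$ of the exact step. If $\log_2\theta$ is drawn afresh at each step, uniformly from $[0,1]$, then on a quadratic this search is random with range $(0,1/3)$.

A run is *regular* if $g_k^Td_k$, $y_k^TH_ky_k$ and $\det H_k$ never vanish. It is *settled* if $H_k$ is bounded and $E_k\to0$, as happens whenever $H_k$ converges.

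Section 3 constructs regular, settled runs which fail for all errors in a range above $1/\sqrt8\approx0.354$. It also shows that no tolerance is safe if the errors may depend on the state. Section 4 shows that the constant is sharp for random errors. Section 5 gives the comparison with DFP.

**2. Scalar Formulation.** We drop the index $k$ and mark the next iterate by $+$. Let $G$ be the mean of $\nabla^2f$ along the step, so that $y=G\sigma$. Define

$$(2\text{-}1)\quad p=d^TGd,\qquad q=g^Td,\qquad \alpha=q/p,\qquad a=d^TGHGd/p,$$

$$(2\text{-}2)\quad v=d-HGd/a,\qquad \nu=v^TGv/p,\qquad z=\alpha-1/a .$$

Then $t=(1-\epsilon)\alpha$, $d^TGv=0$ and $g^Tv=pz$. For a quadratic, $\alpha$ is the exact step. The method is invariant under affine changes of variable, and under multiplication of $f$ and $H^{-1}$ by the same positive constant.

**LEMMA 1.** *If $q$, $t$, $a$ and $\det H$ are nonzero, then*

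$$(2\text{-}3)\quad E=\{dd^T-a(d-v)(d-v)^T-vv^T\}/p,$$

$$(2\text{-}4)\quad q_+=p\{\epsilon^2\alpha^2+z(1-z)\},\qquad d_+^TGd_+=p\{\epsilon^2\alpha^2+(1-z)^2\nu\},$$

$$(2\text{-}5)\quad \det H_+=(1-z)\det H/a .$$

*If $H$ is positive definite, then $H_+$ is positive definite exactly when $z<1$.*

*Proof.* In (1-2) we may replace $(\sigma,y)$ by $(d,Gd)$. Substituting $HGd=a(d-v)$ gives (2-3). It follows that $H_+g=\alpha d+(1-z)v$. Adding $H_+y=-td$ gives

$$d_+=\epsilon\alpha d+(1-z)v .$$

Since $g_+^Td=\epsilon q$ and $g_+^Tv=pz$, we obtain (2-4).

Omitting the term $vv^T$ from (2-3) gives the DFP matrix $H_D$. As is well known, $H_D$ has determinant $\det H/a$ and inherits positive definiteness from $H$. We have $H_D(g-\alpha Gd)=v$, so $v^TH_D^{-1}v=pz$. The remaining assertions follow from $H_+=H_D-vv^T/p$. ∎

We shall also use

$$(2\text{-}6)\quad r^2\equiv(a-1)^2+a^2\nu=(HGd-d)^TG(HGd-d)/p .$$

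By (2-3) and the identity $EGd=d-HGd$, we have $E_k\to0$ if and only if $r_k\to0$.

If we formally put $a=1$ and $\nu=0$, then $\alpha=1+z$, and (2-4) becomes $z_+=F(z,\epsilon)$, where

$$(2\text{-}7)\quad F(z,\epsilon)=\frac{\phi(z)}{\epsilon^2},\qquad \phi(z)=\frac{z(1-z)}{(1+z)^2}.$$

Direct calculation gives

$$(2\text{-}8)\quad \phi'(z)=\frac{1-3z}{(1+z)^3},\qquad 1-8\phi(z)=\left(\frac{1-3z}{1+z}\right)^2 .$$

Thus $F$ maps $(0,1)$ into itself exactly when $\epsilon^2>1/8$. Below this value we have the following lemma. Its proof uses the arcsine length familiar from the logistic map [16].

**LEMMA 2.** *Let $0\le\eta_0<\eta_1<1$ and $\eta_0<1/\sqrt8$. For each $z^{(0)}\in(0,1)$ there are $L\ge1$ and $e_0,\dots,e_{L-1}\in(\eta_0,\eta_1)$ such that the points $z^{(j+1)}=F(z^{(j)},e_j)$ satisfy $z^{(j)}\in(0,1)$ for $j<L$, and $z^{(L)}>1$.*

*Proof.* As $e_0$ varies, $z^{(1)}$ fills a nondegenerate interval $J$ of positive numbers. Give all later $e_j$ a single value $e\in(\eta_0,\eta_1)$ with $e<1/\sqrt8$, and write $F=F(\cdot,e)$.

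Suppose that $J$ and all its images lie in $[0,1]$. None of them contains $1/3$, since $F(1/3)>1$. Hence $F$ is monotone on each. Where $0<F<1$, the inequality $1-F\le1-8\phi$ and (2-8) give

$$\frac{|F'(z)|\sqrt{z(1-z)}}{\sqrt{F(z)(1-F(z))}}\ge\frac1{e(1+z)}>\sqrt2 .$$

The length $\int dz/\sqrt{z(1-z)}$ of the successive images therefore grows without bound. This is impossible, since $[0,1]$ has length $\pi$.

Some orbit thus leaves $[0,1]$. It leaves to the right, because $F\ge0$ on $[0,1]$. It cannot previously have met $0$ or $1$, since it would then remain at $0$. ∎

**3. The Problem of False Convergence.**

**THEOREM 1.** *Let $\nabla^2f$ be Lipschitz, and let $\bar x\ne x_*$. In each case below there is a nonempty open set of data $(x_0,H_0)$ from which the run is regular and settled, every $H_k$ is positive definite, and $x_k$ converges to a nonstationary point. The limits can be confined to any given neighborhood of $\bar x$.*

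(a) *The errors are arbitrary subject to $\eta_0\le|\epsilon_k|\le\eta_1$, where $1/\sqrt8<\eta_0\le\eta_1<1$. One open set serves for all such sequences.*

(b) *$f$ is quadratic, $\eta\in(0,1)$ is any prescribed tolerance, and the step is a suitable smooth function of the exact step, with $|\epsilon_k|\le\eta$.*

(c) *$f$ is quadratic, and the bracketing search with base $2.24$ is used.*

*Proof.* We first find, in each case, compact intervals $J=[z_-,z_+]\subset(0,1)$ and $J'\subset\operatorname{int}J$ such that

$$(3\text{-}1)\quad \alpha-1\in J\quad\text{implies}\quad \epsilon\ne0\ \text{ and }\ F(\alpha-1,\epsilon)\in J'.$$

In case (a), take $1/(8\eta_0^2)<z_+<1$. Then take $z_->0$ so small that $\eta_1^2z_-<\phi(z_-)\le\phi(z_+)$. Since $\phi$ is unimodal, $J'=[\phi(z_-)/\eta_1^2,\ 1/(8\eta_0^2)]$ will do.

In case (b), take $w_*<1$ so close to $1$ that $\phi(w_*)/w_*<\eta^2$. On a short interval $J$ about $w_*$ prescribe $\epsilon=\{\phi(\alpha-1)/w_*\}^{1/2}$, and extend this function smoothly with values in $(0,\eta)$. Then $F=w_*$ on $J$.

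In case (c), the search returns $t=2.24$ whenever $1.68<\alpha<3.36$. With $w=\alpha-1$ we then have $F=w(1-w)/(1.24-w)^2$. This map fixes $w=0.84$ and has derivative $-1/20$ there, so a short interval centered at $0.84$ will do.

In all three cases $|\epsilon|<1$. The rest of the proof uses only this fact and (3-1).

Normalize so that $\bar x=0$, $\nabla^2f(0)=I$, and $n=\nabla f(0)$ is a unit vector. Put $P=I-nn^T$, and use the Frobenius norm for matrices. Fix a compact interval $J''\subset\operatorname{int}J$ whose interior contains $J'$. For small $\delta>0$ we prove by induction that

$$(3\text{-}2)\quad |x_k|\le\delta,\qquad \|H_k-P\|\le\delta,\qquad H_k\succ0,\qquad q_k/|d_k|^2-1\in J''.$$

The starting data are required to satisfy these conditions strictly, with $\delta$ replaced by a much smaller number $\rho$. Such data form an open set. To see that it is nonempty, take $x_0=0$ and $w\in J'$. On an orthonormal pair $(e,n)$ let

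$$H_0=\begin{pmatrix}1&s\\ s&(1+w)s^2\end{pmatrix},$$

and let $H_0$ be the identity on the orthogonal complement. As $s\to0$, we have $H_0\to P$ and $q_0/|d_0|^2\to1+w$.

The constants in the $O$-terms below are independent of $k$, $\delta$ and $\rho$. Suppose that (3-2) holds through index $k$.

*The steps decrease geometrically.* At each of these indices $d=O(\delta)$ and $q\le2|d|^2$. Hence $\alpha\le2/\lambda$, $\sigma=O(|d|)$ and $G=I+O(\delta)$. It follows that $w\equiv\alpha-1\in J$. Moreover,

$$n^Td=q+O(\delta)|d|=O(\delta)|d|,$$

so $Hd=d+O(\delta)|d|$. Consequently $r=O(\delta)$ and $z=w+O(\delta)<1$. By Lemma 1, $H_+$ is positive definite, $H_+=H+O(\delta)$, and

$$|d_+|^2=p\{\epsilon^2\alpha^2+O(\delta)\},\qquad q_+-|d_+|^2=p\{w(1-w)+O(\delta)\}.$$

By (3-1), $\epsilon^2\alpha^2\ge w(1-w)$, which is bounded away from zero. Therefore

$$q_+/|d_+|^2-1=F(w,\epsilon)+O(\delta)\in J''.$$

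Since $q-|d|^2=p\{w+O(\delta)\}$, we also have

$$q_+-|d_+|^2\le(1-z_-/2)(q-|d|^2).$$

But $z_-|d|^2\le q-|d|^2\le|d|^2$. Thus $|d_j|$ decreases geometrically, up to a constant factor, and

$$(3\text{-}3)\quad \sum_{j\le k+1}|d_j|=O(\rho),\qquad x_{k+1}=O(\rho).$$

*The matrices stay near $P$.* Put $\Psi_j=\operatorname{Tr}\{(H_j\nabla^2f(x_j)-I)^2\}$. By the Lipschitz condition, replacing both Hessians in $\Psi_+-\Psi$ by $G$ causes an error $O(|d|)$. Pass to coordinates in which $G=I$ and $d$ lies along the first axis. By (2-3),

$$H=\begin{pmatrix}a&b^T\\ b&K\end{pmatrix},\qquad H_+=\begin{pmatrix}1&0\\0&K-\gamma bb^T\end{pmatrix},\qquad \gamma=\frac{1+a}{a^2}.$$

Here $\tilde b\equiv(0,b)=-av/|d|$, and $r^2=(a-1)^2+|b|^2$. Hence

$$\|H_+-I\|^2-\|H-I\|^2=-(a-1)^2-2|b|^2+2\gamma\tilde b^T(I-H)\tilde b+\gamma^2|b|^4 .$$

The change of coordinates is orthogonal to within $O(\delta)$, so $I-H=gg^T+O(\delta)$. Also $g^T\tilde b=-az|d|$. The last two terms are therefore $O(|d|^2)+O(\delta)|b|^2$. For small $\delta$ we obtain

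$$\Psi_+\le\Psi-r^2+O(|d|).$$

Since $\Psi_0=1+O(\rho)$, summation and (3-3) give

$$(3\text{-}4)\quad \|H_{k+1}-I\|^2+\sum_{j\le k}r_j^2\le1+O(\rho).$$

By (3-3) we also have $H_{k+1}n=O(\rho)$. Thus

$$\|H_{k+1}-P\|^2=\|H_{k+1}-I\|^2-1+2n^TH_{k+1}n=O(\rho).$$

For sufficiently small $\rho$, this completes the induction.

The steps are summable, so $x_k$ converges to a point within $\delta$ of $\bar x$. The gradient there is nonzero. The run is regular because $H_k\succ0$, and it is settled by (3-4). ∎

For a quadratic, a change of variables makes $H_0=I$. The failure then occurs on an open set of Hessians and starting points. Each step lowers $f$ by $\frac12(1+\epsilon)|g^T\sigma|$. Hence (b) shows that tightening the curvature constant in the strong Wolfe conditions cannot guarantee convergence.

**4. The Effect of Back-Ups.** We now show that $1/\sqrt8$ cannot be replaced by a smaller number in Theorem 1(a), for any $f$ or any $N$.

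**THEOREM 2.** *Let the search be random with range $(\eta_0,\eta_1)$, where $0<\eta_0<1/\sqrt8$, and let all $\epsilon_k$ be positive. For any starting data, the following statements hold with probability one.*

(a) *If the run is regular and settled, then $x_k\to x_*$.*

(b) *If $N=2$ and the run is regular, then $x_k\to x_*$.*

No Lipschitz condition is needed here. For a quadratic, regularity holds with probability one for almost all starting data. Indeed, for fixed errors, each quantity which must not vanish is a rational function of $(x_0,H_0)$. It is not identically zero, as the choice $H_0=G^{-1}$ shows. The assertion then follows from Fubini's theorem.

*Proof.* Consider a regular run which does not converge to $x_*$. Since $g_+^T\sigma\le0$, each step lowers $f$ by at least $\lambda|\sigma|^2/2$. Hence $\sigma_k\to0$, while $|g_k|$ is bounded above and away from zero. By uniform continuity on the level set,

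$$G_k-\nabla^2f(x_k)\to0,\qquad G_{k+1}-G_k\to0 .$$

Since $\sigma^TG\sigma=(1-\epsilon)^2q^2/p$, we also have

$$(4\text{-}1)\quad q_k^2/p_k\to0 .$$

*In two variables the run is settled.* Put $u_k=d_k/|d_k|$. By (4-1), $g_k^Tu_k\to0$. Since $g_k-g_{k-1}\to0$ and $N=2$, it follows that $u_k=\pm u_{k-1}+o(1)$. The secant equation reads

$$(4\text{-}2)\quad H_kG_{k-1}u_{k-1}=u_{k-1}.$$

Its inner product with $g_k$ gives $d_k^TG_{k-1}u_{k-1}\to0$, and hence $d_k\to0$.

The vectors $g_k$ and $G_{k-1}u_{k-1}$ are uniformly independent for large $k$, since their components along $u_{k-1}$ are respectively $o(1)$ and at least $\lambda$. Their images under $H_k$ are bounded, so $H_k$ is bounded. Now (4-2) gives $H_kG_ku_k-u_k\to0$, and so $r_k\to0$. Thus (b) follows from (a).

From now on $N$ is arbitrary and the run is settled. Then $a_k\to1$, $\nu_k\to0$, and $p_k$ is bounded. By (4-1), $q_k\to0$.

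*Back-ups must cease.* Suppose that $a>0$ and $q<0$. Then $z<\alpha<0$, so (2-4) gives

$$q_+<p\{\epsilon^2\alpha^2+\alpha(1-\alpha)\}<q .$$

A single sufficiently late back-up would therefore prevent $q_k\to0$. Hence $q_k>0$ for all large $k$.

*The sequence $z_k$ follows the map $F$.* For large $k$ we have $\alpha=1+z+o(1)>0$. Also $z(z-1)<\eta_1^2\alpha^2$, because $q_+>0$. It follows that $z_k$ is bounded and $\liminf z_k\ge-1/3$. Thus $\epsilon_k\alpha_k$ is bounded away from zero, and (2-4) gives

$$(4\text{-}3)\quad z_{k+1}=F(z_k,\epsilon_k)+o(1).$$

Let $Z$ be the set of limit points of $z_k$. For $-1<z<0$ we have $F(z,\epsilon)\le z/\eta_1^2$. A negative limit point would therefore, by (4-3), drive the sequence below $-1/2$ at arbitrarily late indices. This is impossible. A limit point greater than $1$ would produce a negative one. Hence

$$(4\text{-}4)\quad Z\subset[0,1].$$

Suppose that $Z\subset\{0,1\}$. Then (4-3) gives $z_k\to0$. By Lemma 1,

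$$\det H_{k+1}/\det H_k\to1,\qquad \limsup p_{k+1}/p_k\le\eta_1^2<1 .$$

These relations contradict $0<|\det H_k|\le\|H_k\|^{N-1}|d_k|/|g_k|$. So $Z$ contains a point of $(0,1)$.

*This behavior has probability zero.* By Lemma 2 and continuity, each point of $(0,1)$ has an open neighborhood $U$ with the following property. There are $L\ge1$, $\beta>0$ and a box $B\subset(\eta_0,\eta_1)^L$ of positive probability such that $L$ applications of $F$, with errors in $B$, carry $U$ into $(1+\beta,\infty)$. The intermediate points stay in $(0,1)$. Countably many such sets $U$ cover $(0,1)$.

The number

$$\hat z_k=q_k/(d_k^T\nabla^2f(x_k)d_k)-1$$

depends only on the errors preceding step $k$. On the runs under consideration, $\hat z_k-z_k\to0$.

By Lévy's extension of the Borel-Cantelli lemma [17], adapted events occur infinitely often, almost surely, wherever the sum of their conditional probabilities diverges. Apply this in each residue class of $k$ modulo $L$. With probability one, if $\hat z_k\in U$ infinitely often, then infinitely often we have both $\hat z_k\in U$ and $(\epsilon_k,\dots,\epsilon_{k+L-1})\in B$. By (4-3), $\limsup z_k\ge1+\beta$, which contradicts (4-4). ∎

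**5. Comparison with the DFP Method.** Let $f$ now be a strictly convex quadratic in two variables, with Hessian $G$ and minimum value zero. For $0<\delta<1$, let $T(\delta)$ be the first $k$ at which $f(x_k)\le\delta f(x_0)$. Put $h_k=\det(H_kG)$. By (2-3), $h_1$ depends only on the starting data.

**THEOREM 3.** *Let the search be random with range $(\eta_0,\eta_1)$, where $0\le\eta_0<1/\sqrt8$. If $x_0\ne x_*$ and $h_1\ne0$, then the run of Var. I is almost surely regular, and*

$$(5\text{-}1)\quad \mathbb E\,T(\delta)\le C\{1+\log(1/\delta)+\log^+(1/|h_1|)\}.$$

*For each $H_0$, the condition $h_1\ne0$ excludes at most four lines through $x_*$. If the eigenvalues of $H_0G$ lie in $[1/\kappa,\kappa]$, and the direction of $G^{1/2}(x_0-x_*)$ is uniformly distributed and independent of the errors, then*

$$(5\text{-}2)\quad \mathbb E\,T(\delta)\le C\{1+\log(1/\delta)+\log\kappa\}.$$

*The constant $C$ depends only on the distribution of the errors.*

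The proof is in the Appendix. It describes $H_k$ by one eigenvalue and one angle, a device Powell [13] used for DFP and BFGS with unit steps.

Normalize so that $G=I$. For $k\ge1$, $H_k$ has the eigenvector $d_{k-1}$ with eigenvalue $1$, and its other eigenvalue is $h=h_k$. In the corresponding orthonormal basis write $g=(g',g'')$, so that $d=(g',hg'')$. Define

$$(5\text{-}3)\quad s=(g'/g'')^2,\qquad w=h/s,\qquad \xi=h^2/s=hw .$$

Then $a=(1+h\xi)/(1+\xi)$ and $\alpha=(1+w)/(1+\xi)$. Resolving $g_+$ along and across $d$ gives

$$(5\text{-}4)\quad s_+=\frac{\epsilon^2s(1+w)^2}{(1-h)^2},\qquad (g_+'')^2=\frac{(1-h)^2}{1+\xi}(g'')^2 .$$

These relations hold for both methods. For DFP, $h_+=h/a$. For Var. I, (2-5) gives

$$(5\text{-}5)\quad h_+=\frac{h+(3h-1)\xi+h^2\xi^2}{(1+h\xi)^2},\qquad 1-h_+=\frac{(1-h)(1+\xi)}{(1+h\xi)^2}.$$

The threshold and the comparison with DFP can both be seen on one problem. Part (c) below is the counterpart, for our searches, of the slowness of DFP found in [13].

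**THEOREM 4.** *Let $f(x',x'')=\frac12(x'^2+x''^2/\kappa)$, $x_0=(1,\sqrt\kappa)$ and $H_0=I$. Fix the error bounds or the error distribution, and let $\kappa$ be sufficiently large.*

(a) *If $1/\sqrt8<\eta_0\le|\epsilon_k|\le\eta_1<1$, then Var. I has $T(1/4)=\infty$.*

(b) *For a random search with $\eta_0<1/\sqrt8$, including the bracketing search with random base, Var. I has $\mathbb E\,T(\delta)=O(\log\kappa+\log(1/\delta))$.*

(c) *For any random search, DFP has $T(1/4)\ge c\sqrt\kappa$ with probability at least $1/2$, where $c>0$ depends only on the error distribution. If $\eta_0>0$, then DFP has $T(1/4)>\eta_0^2\kappa/20$.*

*Proof.* After normalization, $H_0=\operatorname{diag}(1,1/\kappa)$, $g_0=(1,1)$ and $f(x_0)=1$. Thus (5-3)–(5-5) apply from $k=0$, with $h_0=w_0=1/\kappa$ and $\xi_0=1/\kappa^2$. As long as $0<h_j<1$, (5-4) gives

$$(5\text{-}6)\quad 2f(x_k)\ge(g_k'')^2\ge1-\sum_{j<k}(2h_j+\xi_j).$$

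(a) Take $z_\pm$ from the proof of Theorem 1(a). If $0<h\le1/\kappa$ and $0<w\le z_+$, then

$$h_+/h=1-w\{1+O(1/\kappa)\},\qquad w_+=F(w,\epsilon)\{1+O(1/\kappa)\}.$$

These bounds on $h$ and $w$ therefore persist. Moreover $h-h_+\ge\xi/2$, so $\sum\xi_j\le2/\kappa$.

While $w<z_-$, it increases by at least a fixed factor greater than one. Once in $[z_-,z_+]$, it remains there. After $O(\log\kappa)$ steps we thus have $h_j\le\xi_j/z_-$. Hence $\sum h_j=O(\kappa^{-1}\log\kappa)$, and (5-6) gives $f(x_k)>1/4$ for all $k$.

(b) Here $h_1=\kappa^{-1}\{1+O(1/\kappa)\}$, so (5-1) applies.

(c) Suppose that $k\ge1$ and $\sum_{j<k}\epsilon_j^{-2}\le\kappa/20$. In particular $k\le\kappa/20$. For DFP with $0<h<1$ we have $h\le h_+\le h(1+\xi)$. Since $(1+w)^2\ge4w$, we also have $\xi_+\le h_+^2/(4\epsilon^2h)$.

Thus, as long as $h_{j+1}\le2/\kappa$, we have $\xi_{j+1}\le1/(\kappa\epsilon_j^2)$. By induction through index $k$, the sum of the $\xi_j$ stays below $1/10$, and $h_j\le e^{1/10}/\kappa<2/\kappa$. Now (5-6) gives $2f(x_k)\ge7/10$, so $T(1/4)>k$. This proves the second assertion.

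For the first, the bounded density gives

$$\mathbb P\Big\{\sum_{j<k}\epsilon_j^{-2}>\kappa/20\Big\}\le k\,\mathbb E\min\{1,20/(\kappa\epsilon_0^2)\}=O(k/\sqrt\kappa).\qquad∎$$

**6. Conclusions.** Bard's theorem does not extend to a convergence guarantee on all convex quadratics under any positive line-search tolerance. For independent random errors there is a threshold, $1/\sqrt8$, and the error bound $1/3$ of a doubling search lies just below it.

The loss of positive definiteness was treated in [10] as a defect. In Theorem 1, however, the failing runs are positive definite throughout, and in Theorem 2 it is a back-up that rules out false convergence. The Appendix shows that a small negative eigenvalue grows in magnitude during a stall, which is what produces the logarithmic bound.

We have not treated the endpoint $\eta_0=1/\sqrt8$. For $N\ge3$, we have not excluded failures in which $H_k$ is unbounded or the corrections do not tend to zero.

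## APPENDIX

**Proof of Theorem 3**

We take $G=I$. If $g_1''=0$ or $h_1=1$, the matrix no longer changes and $g_{k+1}=\epsilon_kg_k$ for $k\ge1$. The assertion is then immediate. Otherwise (5-4) and (5-5) show that $g_k''\ne0$ and $h_k\ne1$ throughout.

Let $\mathcal F_k$ be generated by $|\epsilon_0|,\dots,|\epsilon_{k-2}|$. For $k\ge1$, both $h_k$ and $s_k/\epsilon_{k-1}^2$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, each of the breakdowns $w=-1$, $h\xi=-1$ and $h_+=0$ occurs for only finitely many values of $|\epsilon_{k-1}|$. Hence the run is almost surely regular.

We use the following consequence of Remez's inequality [1]. If $Q\ne0$ is a real polynomial of degree at most four, and $\|Q\|_1$ is the sum of the absolute values of its coefficients, then

$$(\text{A1})\quad \operatorname{meas}\{e\in[0,1]:|Q(e)|\le u\|Q\|_1\}\le Cu^{1/4}.$$

*A potential.* Define

$$\mu=\min\{1,\ |h|,\ \xi+h^2\},\qquad Y=\frac{|h+(3h-1)\xi+h^2\xi^2|}{|h|+|3h-1|\xi+h^2\xi^2}.$$

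We claim that at every step

$$(\text{A2})\quad \mu_+\ge Y^2\mu/256 .$$

Put $m=\min\{1,|h|+\xi\}$. Considering $|h|\le1/4$ and $|h|>1/4$ separately shows that the denominator of $Y$ is at least

$$m/4+h^2\xi^2\ge m(1+h\xi)^2/8 .$$

Hence $|h_+|\ge Ym/8$. If $m\ge1/2$, this proves (A2). If $m<1/2$, then $|h_+|\ge Y|h|/8$, and (5-4) gives

$$\xi_+=\frac{h_+^2(1-h)^2\xi}{\epsilon^2(h+\xi)^2}\ge Y^2\xi/256 .$$

Again (A2) follows.

Multiply the numerator and denominator of $Y_k$ by $\epsilon_{k-1}^4$. Since the density is bounded, (A1) gives

$$(\text{A3})\quad \mathbb P\{Y_k\le u\mid\mathcal F_k\}\le Cu^{1/4}.$$

*Slow indices.* Fix $\beta\in(0,1/4)$ with $(1-\beta)/(1+\beta)>\eta_1$. For a small $\rho>0$, to be fixed last, call $k$ *slow* if $s_k\le\rho$ and $\xi_k\le4\rho$. Otherwise call it *fast*. At a slow index $|h|\le2\rho$ and $h^2\le\rho\xi$. Uniformly in $w$,

$$(\text{A4})\quad h_+/h=\{1-w+O(\rho)\}\{1+O(\rho)\},$$

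$$(\text{A5})\quad \frac{w_+}{w}=\frac{h_+}{h}\,\frac{(1-h)^2}{\epsilon^2(1+w)^2},\qquad \frac{\xi_+}{\xi}=\frac{h_+}{h}\,\frac{w_+}{w}.$$

In particular, a negative $h$ stays negative at a slow index.

There is a constant $c\in(0,1)$, independent of $\rho$ for small $\rho$, such that

$$(\text{A6})\quad \mu_+\ge e^c\mu\quad\text{at every slow index with }w<\beta .$$

To see this, we check the three terms in the definition of $\mu_+$. First, $|(1-w)/(1+w)|\ge(1-\beta)/(1+\beta)$, so for small $c$ and $\rho$,

$$\xi_+\ge e^c(1+\rho)\xi\ge e^c\mu .$$

Next, if $w\le-\beta$, then (A4) gives $|h_+|\ge e^c|h|$. If $|w|<\beta$, it gives $|h_+|\ge|h|/2\ge2\xi\ge e^c\mu$. Finally, $1\ge e^c\mu$ because $\mu\le2\rho$.

Put $D_k=1+\log(256/Y_k^2)$. By (A3) we can choose $Y_*\in(0,1)$, independently of $\rho$, so that

$$(\text{A7})\quad \mathbb E[D_k\mathbf 1_{\{Y_k<Y_*\}}\mid\mathcal F_k]\le c/2 .$$

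At a slow index $Y\le|1-w|+O(\rho)$. For small $\rho$, therefore, $Y\ge Y_*$ implies $|1-w|\ge Y_*/2$. Call a slow index *intermediate* if $w\ge\beta$ and $|1-w|\ge Y_*/2$. With $R=1+\log(256/Y_*^2)$, (A2) and (A6) give

$$(\text{A8})\quad \log\frac{\mu_{k+1}}{\mu_k}\ge c-D_k\mathbf 1_{\{Y_k<Y_*\}}-R\,\mathbf 1_{\{k\text{ fast or intermediate}\}} .$$

*Intermediate indices.* Call $j$ a *crossing* if $h_j>0>h_{j+1}$. We claim that there are $L$ and $p_*>0$ with the following property, for all small $\rho$. Given $\mathcal F_{k+1}$, an intermediate index $k$ is followed, with probability at least $p_*$, by a fast index or a crossing among $k,\dots,k+L$.

If $w_k\ge1+Y_*/2$, then $k$ is itself a crossing, by (A4). Otherwise $w_k$ lies in the compact interval $[\beta,1-Y_*/2]$. By Lemma 2, this interval has a finite cover by neighborhoods, each with a compact box of errors of positive probability. For errors in that box, the iterates of $F$ stay in a compact subset of $(0,1)$ until they exceed $1$ by a fixed margin.

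While the indices remain slow, (A4) and (A5) give $w_+=F(w,\epsilon)+O(\rho)$ along these paths. For small $\rho$, either a fast index occurs, or $w$ exceeds $1$ by half the margin at a slow index. In the latter case (A4) gives a crossing. This proves the claim, and we now fix $\rho$.

*Counting.* Let $\chi=q^2/(p|g|^2)$. Then

$$\frac{f(x_+)}{f(x)}=1-(1-\epsilon^2)\chi,\qquad s_+=\frac{\epsilon^2\chi}{1-\chi},\qquad \chi=\frac{(\sqrt s\pm\sqrt\xi)^2}{(1+s)(1+\xi)},$$

where the sign is that of $h$. If $s_k>\rho$, then $\chi_{k-1}\ge\rho/2$. If $s_k\le\rho$ and $\xi_k>4\rho$, then $\chi_k\ge\rho/2$. Thus each fast index adjoins a step which multiplies $f$ by at most $1-(1-\eta_1^2)\rho/2$.

Write $T=T(\delta)$ and $\ell=1+\log(1/\delta)$. It follows that there are at most $C\ell$ fast indices up to $T+L$. Between two crossings there is a fast index, so the crossings obey a bound of the same form.

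Each fast index or crossing lies in at most $L+1$ of the windows $k,\dots,k+L$. Also, the event $\{k\le T\}$ belongs to $\mathcal F_k$. The claim above therefore gives

$$p_*\,\mathbb E\,\#\{k\le T: k\text{ intermediate}\}\le C(L+1)\ell .$$

Now sum (A8) over $1\le k\le\min(T,n)$, take expectations, and use (A7). Since $\mu\le1$ and $\mu_1\ge\min\{1,h_1^2\}$, we obtain

$$\tfrac c2\,\mathbb E\min(T,n)\le2\log^+(1/|h_1|)+C\ell .$$

Letting $n\to\infty$ proves (5-1).

*The starting point.* Let $H_0=\operatorname{diag}(\lambda_1,\lambda_2)$, and let $g_0$ have direction $(\cos\psi,\sin\psi)$. Put $m_j=\lambda_1^j\cos^2\psi+\lambda_2^j\sin^2\psi$. By (2-5),

$$h_1=\lambda_1\lambda_2Q/m_3^2,\qquad Q=m_2m_3+m_2^2-m_1m_3 .$$

Here $Q$ is a polynomial of degree at most two in $\cos^2\psi$, and it equals $\lambda_1^5$ at $\psi=0$. It therefore vanishes on at most four lines.

If $\lambda_1,\lambda_2\in[1/\kappa,\kappa]$, then $|h_1|\ge\kappa^{-8}|Q|$. As a polynomial in $|\cos\psi|$, $Q$ has $\|Q\|_1\ge\kappa^{-5}$. For uniform $\psi$, (A1) gives $\mathbb P\{|Q|\le u\kappa^{-5}\}\le Cu^{1/8}$. Hence

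$$\mathbb E\log^+(1/|h_1|)\le13\log\kappa+C,$$

and (5-2) follows. ∎

---

1. P. BORWEIN & T. ERDÉLYI, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.
2. C. G. BROYDEN, "Quasi-Newton methods and their application to function minimisation," *Math. Comp.*, v. 21, 1967, pp. 368–381.
3. R. H. BYRD, D. C. LIU & J. NOCEDAL, "On the behavior of Broyden's class of quasi-Newton methods," *SIAM J. Optim.*, v. 2, 1992, pp. 533–557.
4. R. H. BYRD, J. NOCEDAL & Y. YUAN, "Global convergence of a class of quasi-Newton methods on convex problems," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 1171–1190.
5. Y.-H. DAI, "Convergence properties of the BFGS algorithm," *SIAM J. Optim.*, v. 13, 2002, pp. 693–701.
6. R. DIAO, *Counterexamples for BFGS-Type Methods under Arbitrary Strong Wolfe Constants*, arXiv:2609.09686, 2026.
7. L. C. W. DIXON, "Quasi-Newton algorithms generate identical points," *Math. Programming*, v. 2, 1972, pp. 383–387.
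8. R. FLETCHER, "A new approach to variable metric algorithms," *Comput. J.*, v. 13, 1970, pp. 317–322.
9. D. GOLDFARB, "A family of variable-metric methods derived by variational means," *Math. Comp.*, v. 24, 1970, pp. 23–26.
10. J. GREENSTADT, "Variations on variable-metric methods" (with an appendix by Y. Bard), *Math. Comp.*, v. 24, 1970, pp. 1–22.
11. B. LIU, Z. WANG, Z. WEN, Y. YUAN & L. ZHANG, *On the Nonconvergence of the DFP Method*, arXiv:2608.21708, 2026.
12. M. J. D. POWELL, "On the convergence of the variable metric algorithm," *J. Inst. Math. Appl.*, v. 7, 1971, pp. 21–36.
13. M. J. D. POWELL, "How bad are the BFGS and DFP methods when the objective function is quadratic?" *Math. Programming*, v. 34, 1986, pp. 34–47.
14. M. RAYDAN & B. F. SVAITER, "Relaxed steepest descent and Cauchy-Barzilai-Borwein method," *Comput. Optim. Appl.*, v. 21, 2002, pp. 155–167.
15. A. STACHURSKI, "Superlinear convergence of Broyden's bounded θ-class of methods," *Math. Programming*, v. 20, 1981, pp. 196–212.
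16. S. M. ULAM & J. VON NEUMANN, "On combination of stochastic and deterministic processes," *Bull. Amer. Math. Soc.*, v. 53, 1947, p. 1120.
17. D. WILLIAMS, *Probability with Martingales*, Cambridge Univ. Press, Cambridge, 1991.
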